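# Maximum Likelihood and Optimal Model Averaging for High-Dimensional Latent Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models are a standard tool for predicting the missing links of a network. Zhang, Liao, Fan, Fang and Yang (2025) found in simulations that an average of fits of different dimensions (NetMA) can outperform the fit of the true dimension. Existing theory neither explains this nor says how much more can be gained. We answer both questions for sparse logistic networks with Gaussian latent positions and equal popularity parameters, when the dimension is proportional to the average degree. We first determine the global maximum of the nonconvex likelihood, and the exact prediction risk of its maximizer, in every working dimension. We then show that, whenever prediction is possible, averaging fitted probabilities strictly beats every single dimension. For strictly decreasing signal profiles we obtain the exact optimal risk of such averages and prove that it exceeds the Bayes risk. Finally, averaging the same fits on the log-odds scale, with weights chosen by edge cross-validation with many folds, is asymptotically optimal among all predictors.

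## 1 Introduction

A network records which pairs of entities interact, and usually only some pairs are observed. The latent space model of Hoff et al. (2002) predicts the other pairs by giving each node an unobserved vector. In the version of Ma et al. (2020), the log-odds of a link is an inner product plus two popularity parameters, and the model is fitted by constrained maximum likelihood.

The dimension of the vectors is unknown. It can be selected by cross-validation (Li et al., 2020; Wang and Wang, 2026), or several fits can be combined (Li and Le, 2024). Zhang et al. (2025) proposed NetMA, which averages the fitted probabilities of dimensions $1,\dots,M$ with weights chosen by $K$-fold edge cross-validation. They proved that these weights are asymptotically optimal when estimation error is negligible next to approximation error. Their most striking finding lies outside that theory: when the true dimension is large, NetMA beats the "oracle" that knows it. The gain from averaging has been studied for nested linear regressions (Peng and Yang, 2022). For networks, one must first understand the likelihood fits when there are about as many parameters as edges.

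Available results do not reach this regime. Ma et al. (2020) give error bounds up to constants, and Li et al. (2023) and Tian et al. (2026) develop inference where estimation is consistent. O'Connor et al. (2015) show that a spectral method approximates maximum likelihood when the fitted positions shrink to zero. Work on high-dimensional geometric graphs asks when the latent geometry can be recovered (Eldan et al., 2022; Mao and Zhang, 2024; Mao et al., 2026; Fernandez and Zhu, 2026). Cavaliere et al. (2025) study matrix completion with rank proportional to degree by the replica method. What is missing is a network counterpart of the exact theory of Sur and Candès (2019) for logistic regression.

In this paper we supply such a theory and use it to settle the value of averaging. The log-odds fluctuate at order one, so the likelihood is not approximately quadratic. Nevertheless its global maximizer turns out to be a spectral embedding. The key is a deterministic inequality, in the spirit of Welch (1974), which shows that Gaussian configurations of points make the nonlinear term of the likelihood smallest. This yields closed formulas for the risks of selection and of averaging, and shows that changing the averaging scale makes NetMA optimal among all methods.

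Some ingredients are borrowed. The outlier location and shrinkage rule below are those of spiked matrix models (Benaych-Georges and Nadakuditi, 2011; Gavish and Donoho, 2017). The link between non-backtracking walks and Chebyshev polynomials is classical (Alon et al., 2007). The lower bound adapts the area argument of Deshpande et al. (2017).

## 2 Model Averaging Prediction in High Dimension

### 2.1 Model framework

Let $z_1,\dots,z_N$ be independent $N(0,I_d)$ vectors, forming the rows of $Z$, and let $B$ be a positive diagonal matrix. Given $Z$, the links $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables with

$$\operatorname{logit}P_{ij}=\log\rho-\beta_N^2/2+X_{ij},\qquad X_{ij}=z_i^\top Bz_j,\qquad \beta_N^2=\operatorname{tr}B^2 .$$

Each pair is observed independently with a fixed probability $p\in(0,1)$. Write $\Psi_1$ and $\Psi_2$ for the observed and missing pairs, listed in both orders. Let $Y$ be $A$ with its missing and diagonal entries set to zero. The average observed degree is asymptotically $D=Np\rho$, which we treat as known. The risk of a predictor is

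$$\mathcal R(\widehat P)=\frac{1}{(1-p)N^2\rho^2}\,E\sum_{(i,j)\in\Psi_2}(\widehat P_{ij}-P_{ij})^2 .$$

Put $J=I-11^\top/N$. For $m=1,\dots,M$, the candidate $\widehat\Theta_m$ is any maximizer of $\mathcal L(\Theta)=\sum_{i\ne j}\{Y_{ij}\Theta_{ij}-\log(1+e^{\Theta_{ij}})\}$ over

$$\Theta_{ij}=\log(D/N)+a_i+a_j+u_i^\top u_j,\qquad JU=U,\quad |a_i|\le\tau,\quad |u_i|^2\le\tau\sqrt D,\tag{1}$$

where $U\in\mathbb R^{N\times m}$ has rows $u_i$. Its prediction is $\widehat P_m=\psi_p(\widehat\Theta_m)$, applied entrywise, with

$$\psi_p(x)=\min\{p^{-1}(1+e^{-x})^{-1},\,L\rho\}.$$

**Remark 1:** The bounds in (1) are of the type used by Ma et al. (2020), and $\sqrt D$ is the order of the true squared lengths $z_i^\top Bz_i$. Zero-filling and division by $p$ follow Zhang et al. (2025). The cap $L\rho$ stops a vanishing fraction of pairs from dominating the loss.

### 2.2 Model averaging criterion

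For $w$ in the unit simplex and $|b|\le\tau$, define the probability average and the log-odds average by

$$\widehat P(w)=\sum_m w_m\widehat P_m,\qquad \widehat P^{\rm lo}(w,b)=\psi_p\Big(b+\sum_m w_m\widehat\Theta_m\Big).$$

Fix $K\ge2$ and put $\kappa=1-1/K$. The weights are chosen as follows.

**Step 1:** Assign each observed pair independently and uniformly to one of the groups $G_1,\dots,G_K$.

**Step 2:** Let $Y^{[k]}$ be $Y$ with the entries in $G_k$ set to zero. Compute the two averages $\widetilde P_k(w)$ and $\widetilde P_k^{\rm lo}(w,b)$ from $Y^{[k]}$, with $(\kappa D,\kappa p)$ in place of $(D,p)$.

**Step 3:** Let $\widehat w$ minimize $\sum_k\sum_{(i,j)\in G_k}\{A_{ij}-\widetilde P_k(w)_{ij}\}^2$. Let $(\check w,\check b)$ minimize the same criterion with $\widetilde P_k^{\rm lo}(w,b)$.

**Step 4:** NetMA predicts by $\widehat P(\widehat w)$. The log-odds method predicts by $\check P=K^{-1}\sum_k\widetilde P_k^{\rm lo}(\check w,\check b)$.

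### 2.3 Theoretical property

All limits are as $N\to\infty$ unless stated otherwise.

**Assumption 1.** $D/\log N\to\infty$ and $D=N^{o(1)}$.

**Assumption 2.** $d=\lfloor\delta D\rfloor$ and $B_{kk}=\theta(k/D)/\sqrt D$, where $\delta>0$ and $\theta:[0,\delta]\to(0,\infty)$ is nonincreasing.

Assumption 1 describes a sparse network with diverging degree. Under Assumption 2 the log-odds have limiting variance $\beta^2=\int_0^\delta\theta^2$. Set $\theta=0$ beyond $\delta$, let $\bar\theta=\max(\theta,1)$, and define

$$\lambda=\bar\theta+\bar\theta^{-1},\quad \eta=\bar\theta-\bar\theta^{-1},\quad v(t)=\int_0^t\lambda^2,\quad c(t)=\int_0^t\lambda\eta,\quad \gamma^2=\int_0^\delta\eta^2 .$$

Let $t_+$ be the length of the set $\{\theta>1\}$. Call $t$ *separating* if $\lambda(t')>\lambda(t'')$ whenever $0\le t'<t<t''$. The points $0$ and $t_+$ are always separating.

**Assumption 3.** $M=\lfloor\mu D\rfloor$ with $\mu\ge\delta$, the constant $\tau$ exceeds $2\mu\lambda(0)^2$, and $L\to\infty$ sufficiently slowly.

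Thus the true dimension is a candidate. The last condition means that $L\le\bar L_N$ for a sequence $\bar L_N\to\infty$ that depends on the model and on $K$.

**Theorem 1.** *Under Assumptions 1–3, let $m/D\to t\in[0,\mu]$.*

*(a) $\mathcal L(\widehat\Theta_m)$ exceeds the log-likelihood of the constant $\log(D/N)$ by $ND\{v(t)/2+o_p(1)\}$.*

*(b) In probability, $N^{-1}\sum_i\{\widehat a_i+v(t)/4\}^2\to0$, and the empirical law of $\widehat u_i^\top\widehat u_j$ tends to $N(0,v(t))$. If $t$ is separating, then*

$$N^{-1}\big\|\widehat U\widehat U^\top-(N/D)[JYJ]_m\big\|_F\to0$$

*in probability, where $[\cdot]_m$ is a best positive semidefinite approximation of rank at most $m$.*

*(c) $\mathcal R(\widehat P_m)\to R(t):=e^{\beta^2}-2e^{c(t)}+e^{v(t)}$.*

The oracle therefore has risk $R(\delta)$. The proof applies to any feasible fit whose log-likelihood is within $o_p(ND)$ of the maximum.

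To describe averaging, let $\lambda_s,\eta_s$ be $\lambda,\eta$ computed from $\sqrt s\,\theta$, and put

$$h_s(t)=\frac{\eta_s(t)}{\lambda_s(t)}\exp\Big\{-\frac1s\int_0^t\lambda_s(\lambda_s-\eta_s)\Big\},\qquad \gamma_s^2=\frac1s\int_0^\delta\eta_s^2,$$

$$R_{\rm MA}=e^{\beta^2}-1-\int_0^\delta\eta^2e^{2c-v},\qquad R_{\rm B}=e^{\beta^2}-e^{\gamma^2}.$$

We say that $w$ has *tail* $h$ if $\sum_{m\ge k}w_m=h(k/D)$ for $2\le k\le M$. Let $w^*$ have tail $h_1$, and let $w^\circ$ have tail $\eta/\lambda$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) $\limsup\mathcal R(\widehat P(w^*))\le R_{\rm MA}$. If $t_+>0$, then $R_{\rm B}<R_{\rm MA}<\min_{t\le\mu}R(t)$.*

*(b) If $\theta$ is strictly decreasing on $[0,\delta]$, then $\liminf\mathcal R(\widehat P(w))\ge R_{\rm MA}$ for all data-dependent weights $w$.*

*(c) If moreover $\theta$ is continuous on $[0,\delta]$ and $\theta(\delta)\le1<\sqrt\kappa\,\theta(0)$, then*

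$$\mathcal R(\widehat P(\widehat w))\to R_{\rm MA}+\int_0^\delta(h_\kappa-h_1)^2\lambda^2e^{v}.$$

The integral in (c) vanishes as $K\to\infty$, so NetMA with enough folds beats the oracle and every other single dimension. It is positive for each finite $K$, because $h_\kappa$ reaches zero before $h_1$ does. The fixed-$K$ optimality proved by Zhang et al. (2025) thus does not extend to this regime.

**Theorem 3.** *Under Assumptions 1–3, every predictor based on $(\Psi_1,Y)$, even one that knows $\rho$ and $B$, satisfies $\liminf\mathcal R\ge R_{\rm B}$. With $b^\circ=\{c(\delta)-\gamma^2\}/2$,*

$$\mathcal R(\widehat P^{\rm lo}(w^\circ,b^\circ))\to R_{\rm B},\qquad \limsup\mathcal R(\check P)\le e^{\beta^2}-e^{\gamma_\kappa^2}.$$

*The last bound tends to $R_{\rm B}$ as $K\to\infty$.*

So $R_{\rm B}$ is the Bayes risk, and cross-validated log-odds averaging attains it without knowing $d$ or $B$. The constant predictor $\rho$ has limiting risk $e^{\beta^2}-1$, which can be improved exactly when $t_+>0$. The proofs are in the Supplementary Material.

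## 3 Numerical Example

Take $\beta=1$ and a constant profile, so that $\theta=\delta^{-1/2}$. The table evaluates the limiting formulas. The constant predictor has risk 1.72. For a constant profile, Theorem 2 gives $R_{\rm MA}$ only as an upper bound.

| $d/D$ | Oracle $R(\delta)$ | Best single dimension | $R_{\rm MA}$ | Log-odds average $R_{\rm B}$ |
|---|---|---|---|---|
| 1/16 | 0.40 | 0.40 | 0.32 | 0.31 |
| 1/4 | 2.38 | 1.67 | 1.06 | 0.96 |
| 1/2 | 7.97 | 1.72 | 1.54 | 1.43 |

At $d=D/4$ the oracle is worse than ignoring the network. Selection gains almost nothing over the constant, while log-odds averaging reduces the risk by 44%.

## 4 Discussion

Maximum likelihood gives the direction with index $tD$ the weight $\lambda(t)$, whereas the optimal weight is $\eta(t)$. Selection can only keep or drop that direction. Averaging can shrink it, and the right scale for the shrinkage is the one on which the directions add.

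The results assume Gaussian positions, equal true popularity parameters and subpolynomial degree. They concern near-maximizers of the likelihood, and we have not shown that projected gradient descent finds one, although Theorem 1(b) gives a spectral substitute. Unequal popularity and denser networks remain open.

## Supplementary Material: Proof of Theoretical Results

### S.1 Preliminary lemmas

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the operator norm. Let $\theta_k,\lambda_k,\eta_k$ be the values at $k/D$, and put

$$q_k=1-\bar\theta_k^{-2},\qquad H=JYJ/\sqrt D,\qquad S=\sqrt D\,ZBZ^\top/N .$$

Sections S.1 and S.2 use only that, given $Z$, the edges of $Y$ are independent with probabilities $\pi(X_{ij})$ satisfying

$$y(x)-Cy(x)^2\le\pi(x)\le y(x):=(D/N)e^{x-\beta_N^2/2}.\tag{2}$$

Replacing $D$ by $sD$ with $B$ unchanged replaces $\theta(t)$ by $\sqrt s\,\theta(st)$ and $(\delta,\mu)$ by $(\delta/s,\mu/s)$. Hence the results also apply to $Y^{[k]}$, with $s=\kappa$.

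Call node $i$ *regular* if $\big||Bz_i|^2-\beta_N^2\big|$ and $|\deg(i)/D-1|$ are at most $(\log N/D)^{1/4}$. We have $E\{y(X_{ij})\mid z_i\}=(D/N)e^{(|Bz_i|^2-\beta_N^2)/2}$. By Bernstein's inequality, outside an event of superpolynomially small probability, all nodes are regular and $\max_i\sum_{j\neq i}\pi(X_{ij})=(1+o(1))D$. Since $X_{ij}$ is Gaussian given $z_i$, with probability $1-O(N^{-2})$,

$$\max_{i\ne j}|X_{ij}|\le C\sqrt{\log N},\qquad \max_{i\ne j}\pi(X_{ij})\le N^{-1+o(1)}.\tag{3}$$

**Lemma 1.** *$H=J(S+W+R)J$, where $\|W\|\le2+o_p(1)$ and $\operatorname{tr}R^4=O_p(1)$. In particular $\|H\|=O_p(1)$.*

*Proof.* Take $W=\{Y-E(Y\mid Z)\}/\sqrt D$. Benaych-Georges et al. (2020, Theorem 3.2 and (2.4)) prove the following for a graph with independent edges and maximal expected degree $\bar d\ge4$. If $\bar d^5\max p_{ij}\le N^{-1/13}$, then $\|Y-EY\|$ has mean at most $2\sqrt{\bar d}+C\sqrt{\log N}$ and sub-Gaussian fluctuations of order one. Applied given $Z$, this bounds $\|W\|$.

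Let $R=E(Y\mid Z)/\sqrt D-\sqrt D\,11^\top/N-S$. Up to a matrix of Frobenius norm $o_p(1)$, it equals the matrix $R_0$ with zero diagonal and entries $\sqrt D\,r(z_i,z_j)/N$, where $r(z,x)=e^{z^\top Bx-\beta_N^2/2}-1-z^\top Bx$. Put $u=(|Bz|^2-\beta_N^2)/2$, define $u'$ likewise from $z'$, and put $s=z^\top B^2z'$. Gaussian integration gives

$$E_x\,r(z,x)r(z',x)=e^{u+u'}(e^s-1-s)+(1+s)(e^u-1)(e^{u'}-1).$$

The variables $u,u',s$ are $O(D^{-1/2})$ in every $L^k$ and have bounded exponential moments. So the display has mean square $O(D^{-2})$, and $E\operatorname{tr}R_0^4=D^2\{O(D^{-2})+O(N^{-1})\}=O(1)$. ∎

Define $\widetilde\Xi^0=Z$, $\widetilde\Xi^1=HZ-\sqrt D\,ZB$ and $\widetilde\Xi^{\ell+1}=H\widetilde\Xi^\ell-\widetilde\Xi^{\ell-1}$.

**Lemma 2.** *Fix $n$. There are $N\times d$ matrices $\Xi^0,\dots,\Xi^n$, functions of $(Z,Y)$, whose rows $\xi_i=(\xi_i^0,\dots,\xi_i^n)$ are exchangeable and satisfy the following.*

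*(a) $|\xi_i^\ell|^2\le2d$ and $\Pr(\xi_1^0\ne z_1)\le N^{-1+o(1)}$. The pair $(\xi_1,\xi_2)$ is within $N^{-1+o(1)}$ of a standard Gaussian vector in total variation.*

*(b) For deterministic $Q$ with $\|Q\|\le1$, $\max_{i\ne j}|\xi_i^\top Q\xi_j|\le C_n\sqrt{D\log N}$ with probability $1-O(N^{-1})$.*

*(c) $\|\Xi^\ell-\widetilde\Xi^\ell\|_F^2=o_p(ND)$.*

*Proof.* Let $\mathcal S_\ell(i)$ be the set of nodes at distance $\ell$ from $i$. If the ball of radius $2n$ around $i$ is a tree, root it at $i$ and define innovations $\varepsilon_i=z_i$ and $\varepsilon_a=z_a-Bz_{{\rm parent}(a)}$. Call $i$ *good* if:

- all nodes of the graph are regular;
- this ball is a tree;
- $|\sum_{a\in\mathcal S}\varepsilon_a|^2\le2d|\mathcal S|$ whenever $\mathcal S$ is the part of some $\mathcal S_\ell(i)$, $\ell\le n$, lying in the subtree of a single node.

Put $\xi_i^\ell=|\mathcal S_\ell(i)|^{-1/2}\sum_{a\in\mathcal S_\ell(i)}\varepsilon_a$ for good $i$, and $\xi_i=0$ otherwise.

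We explore two balls of radius at most $n$, one after the other and level by level. To *process* a level is to reveal first all edges at its nodes, and then the positions of the newly reached nodes. We stop on seeing an irregular node, or a new node with two processed neighbours. At most $N^{o(1)}$ nodes are involved.

Given the past, the new positions are independent. With $\varphi$ the standard Gaussian density, a node reached from $a$ has density proportional to $\varphi(z-Bz_a)\chi(z)$, where

$$\chi(z)=\frac{\pi}{y}(z_a^\top Bz)\prod_{a'\ne a\ {\rm processed}}\{1-\pi(z_{a'}^\top Bz)\}\in[0,1].$$

For a new root, omit the shift and the first factor. By (2) and regularity, each factor falls short of 1 by $O(D/N)$ on average under this Gaussian law. So each innovation has conditional density at most $(1+N^{-1+o(1)})\varphi$. Let $\mathbb Q$ be the law of the exploration in which innovations are drawn from $\varphi$ and all other conditional laws are unchanged. Then the true law has density at most $1+N^{-1+o(1)}$ with respect to $\mathbb Q$.

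(a) By (3) and a union bound over short paths and cycles, the balls of radius $2n$ around nodes 1 and 2 are disjoint trees with probability $1-N^{-1+o(1)}$. Each set $\mathcal S$ is known before its innovations are drawn. Under $\mathbb Q$ the normalized level sums are therefore independent standard Gaussian vectors (complete them with fresh ones if the exploration fails). Each norm condition fails with probability at most $e^{-d/C}$. This proves (a).

Expanding the square and using (a), with $\zeta$ standard Gaussian, gives

$$E\Big|N^{-1}\sum_i\xi_i^{\otimes r}-E\zeta^{\otimes r}\Big|^2\le N^{-1+o(1)}\quad\text{for each fixed }r.\tag{4}$$

In particular $(\Xi^0,\dots,\Xi^n)/\sqrt N$ has Gram matrix $I+o_p(1)$ in Frobenius norm.

(b) It suffices to bound $\xi_i^{\ell\top}Q'\xi_j^{\ell'}$ for good $i\ne j$, $\ell\ge\ell'$ and $\|Q'\|\le1$. Explore first the ball of radius $\ell'$ around $j$, which determines $\xi_j^{\ell'}$, and then the ball of radius $\ell$ around $i$. Under $\mathbb Q$, the nodes of $\mathcal S_\ell(i)$ outside the first ball contribute a conditionally centered Gaussian term of variance at most $2d$. It exceeds $C\sqrt{D\log N}$ in absolute value with probability at most $N^{-4}$.

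The remaining nodes of $\mathcal S_\ell(i)$, if any, are those in the subtree of one node. That node lies on the path from $i$ to $j$, at depth $\lceil\{\ell+{\rm dist}(i,j)-\ell'\}/2\rceil\ge1$. They form a fraction $O(1/D)$ of $\mathcal S_\ell(i)$, so by goodness they contribute $O(\sqrt D)$. A union bound proves (b).

(c) Let $Y^{(\ell)}$ count non-backtracking walks of length $\ell$, and let $\mathsf D$ be the degree matrix. Then $Y^{(2)}=Y^2-\mathsf D$ and $Y^{(\ell+1)}=YY^{(\ell)}-(\mathsf D-I)Y^{(\ell-1)}$ for $\ell\ge2$. For good $i$ and $\ell\ge1$, the sum of the innovations in $\mathcal S_\ell(i)$ is row $i$ of

$$Y^{(\ell)}Z-Y^{(\ell-1)}(\mathsf D-1_{\ell\ge2}I)ZB .$$

Now $Y/\sqrt D-H$ has rank at most two, $\|\mathsf D/D-I\|=o_p(1)$, and $|\mathcal S_\ell(i)|=(1+o(1))D^\ell$. Let $\Gamma$ be the diagonal indicator of the good nodes. By induction, $\Xi^\ell-\Gamma\widetilde\Xi^\ell$ is a matrix of operator norm $o_p(\sqrt N)$ plus one of bounded rank. Both $\Xi^\ell$ and $\widetilde\Xi^\ell$ have norm $O_p(\sqrt N)$, so $\|\Xi^\ell-\Gamma\widetilde\Xi^\ell\|_F^2=o_p(ND)+O_p(N)$.

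Finally, with probability tending to one only $N^{o(1)}$ nodes are not good. Each row of $\widetilde\Xi^\ell$ then has norm at most $N^{o(1)}$, because the absolute row sums of $H$ are $O(\sqrt D)$. So these rows are negligible. ∎

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. The next lemma constructs approximate leading eigenvectors of $H$ with Gaussian rows.

**Lemma 3.** *There is an $N\times M$ matrix $V$, a function of $(Z,Y)$ with rows satisfying $|V_i|^2\le2M$, such that:*

*(a) The vectors $(z_i,V_i)$ are exchangeable. Any two are within $N^{-1+o(1)}$ in total variation of independent copies of a Gaussian vector with standard marginals and cross-covariances $(\sqrt{q_k}+o(1))1_{k=l}$, uniformly in $k$.*

*(b) With probability tending to one, $|\sum_{k\le m}\lambda_kV_{ik}V_{jk}|\le\sqrt D(\log N)^{3/4}$ for all $m$ and $i\ne j$.*

*(c) $\|HV-V\Lambda\|_F^2=o_p(ND)$.*

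*(d) $\|[H-G-2I]_M\|_F^2=o_p(D)$, where $G=V(\Lambda-2I)V^\top/N$.*

*Proof.* For $k\le d$, define $\mathcal J_k$ on sequences $(x_\ell)_{\ell\ge0}$ by $(\mathcal J_kx)_0=\theta_kx_0+x_1$ and $(\mathcal J_kx)_\ell=x_{\ell-1}+x_{\ell+1}$ for $\ell\ge1$. For finitely supported $x$,

$$H\sum_\ell x_\ell\widetilde\Xi^\ell_{\cdot k}=\sum_\ell(\mathcal J_kx)_\ell\,\widetilde\Xi^\ell_{\cdot k}.\tag{5}$$

We have $x^\top(2I-\mathcal J_k)x=\sum_\ell(x_\ell-x_{\ell+1})^2+(1-\theta_k)x_0^2$. So $\mathcal J_k\le2I$ if $\theta_k\le1$. Otherwise its only spectrum above 2 is the simple eigenvalue $\lambda_k$, with eigenvector $(\theta_k^{-\ell})_\ell$.

Fix $n$, and write each $k\le M$ as $k_0+sd$ with $1\le k_0\le d$. If $\theta_k>1+n^{-1/2}$, let $x^k$ be the unit vector proportional to $\theta_k^{-\ell}1_{\ell<n}$. Otherwise let $x^k_\ell=n^{-1/2}$ for $(s+1)n\le\ell<(s+2)n$, and zero elsewhere. In both cases

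$$|(\mathcal J_{k_0}-\lambda_k)x^k|^2\le C/n,\qquad |(x_0^k)^2-q_k|\le Cn^{-1/2}.$$

Vectors with the same $k_0$ have disjoint supports. Put $V_{\cdot k}=\sum_\ell x^k_\ell\,\Xi^\ell_{\cdot k_0}$, and set to zero any row with $|V_i|^2>2M$. With probability tending to one this changes $V$ by at most $N^{o(1)}$ in Frobenius norm. Lemma 2, (4) and (5) give (a) with cross-covariances $x_0^k$, give (b), and give (c) with an extra error $CND/n$.

Put $H'=H-G$ and $\mathcal J_k'=\mathcal J_k-(\lambda_k-2)x^kx^{k\top}$, so that $\mathcal J_k'\le(2+C/n)I$. By Lemma 2 at any fixed depth and (4), the identity (5) holds for $H'$ and $\mathcal J_k'$, up to squared errors that sum over $k$ to $o_p(ND)$. Hence

$$N^{-1}\operatorname{tr}\{Z^\top f(H')Z\}=\sum_{k\le d}f(\mathcal J_k')_{00}+o_p(D)$$

for polynomials $f$, and by uniform approximation for $f(x)=(x-2)_+$. Therefore $F_0=[H'-2I]_M$ satisfies $\langle F_0,S\rangle\le CD/n+o_p(D)$.

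We have $G\ge0$, and $JSJ-S$ has rank at most two. Lemma 1 and Hölder's inequality for Schatten norms now give

$$\|F_0\|_F^2=\langle F_0,H'-2I\rangle\le\langle F_0,S\rangle+o_p(1)\operatorname{tr}F_0+O_p(D^{3/4})\le CD/n+o_p(D).$$

Letting $n\to\infty$ sufficiently slowly proves the lemma. ∎

By Lemma 3(a), the analogue of (4) holds for the rows $(z_i,V_i)$. Let $o_1,\dots,o_M$ be the columns of $V(V^\top V)^{-1/2}$, and complete them to an orthonormal basis. Define

$$H_0=\sum_{k\le N}\lambda_ko_ko_k^\top,\qquad F_m=\sum_{k\le m}\lambda_ko_ko_k^\top,\qquad F_*=\sum_{k\le M}\eta_ko_ko_k^\top,\qquad \Pi_s=\sum_{k\le sD}o_ko_k^\top .$$

Until the end of Section S.2 we work on an event of probability arbitrarily close to one. On it the $O_p$ terms are bounded and the $o_p$ terms lie below deterministic null sequences. The event does not depend on $m$, so a statement proved along every subsequence with $m/D$ convergent holds uniformly in $m$.

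Write $F\approx F'$ if $\|F-F'\|_F^2=o(D)$. Lemma 3(c) and (d) give

$$\langle F_m,H\rangle=Dv(m/D)+o(D),\qquad \langle F,H\rangle\le\langle F,H_0\rangle+o(\sqrt D)\|F\|_F\tag{6}$$

for all $F\ge0$ of rank at most $M$. Also write $\bar F=NF/\sqrt D$, so that $\bar S=X$.

**Lemma 4.** *Let $\mathsf X$ have $O(D)$ columns and rows $x_i$. Suppose $|N^{-1}\sum_ix_i^{\otimes r}-E\zeta^{\otimes r}|=o(D^{r/4})$ for each $r$, where $\zeta$ is centered Gaussian with covariance of bounded norm. Consider finitely many matrices of the form $F\approx\mathsf XQ\mathsf X^\top/N$ with $\|Q\|=O(1)$. The joint empirical law of their entries $\bar F_{ij}$ is asymptotically centered Gaussian, with covariances $\langle F,F'\rangle/D$.*

*Proof.* By linearity it suffices to treat one matrix, and the approximation error vanishes in mean square. The $r$th empirical moment of $x_i^\top Qx_j/\sqrt D$ is $D^{-r/2}\langle T,Q^{\otimes r}T\rangle$, where $T=N^{-1}\sum_ix_i^{\otimes r}$. Since $|E\zeta^{\otimes r}|=O(D^{r/4})$, this equals $E(\zeta^\top Q\zeta'/\sqrt D)^r+o(1)$ for an independent copy $\zeta'$. By the singular value decomposition, $\zeta^\top Q\zeta'$ is a sum of $O(D)$ independent products of standard normal variables with bounded coefficients. After division by $\sqrt D$, its cumulants of order three and higher tend to zero. ∎

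**Lemma 5.** *Let $m/D\to t$, let $\Pi$ be an orthogonal projection of rank $m$, and let $F\ge0$ satisfy $\Pi F=F$, $\|F\|_F^2=O(D)$ and*

$$2\langle F,H\rangle-\|F\|_F^2\ge Dv(t)-o(D).\tag{7}$$

*Then $F\approx\Pi H_0$ and $\langle F,F_*\rangle/D\to c(t)$. For separating $s$, we have $\Pi\Pi_s\approx\Pi_s$ if $s\le t$, and $\Pi\Pi_s\approx\Pi$ if $s\ge t$. In particular $F\approx F_m$ if $t$ is separating.*

*Proof.* By (6), we may replace $H$ by $H_0$ in (7). The left side then equals $\operatorname{tr}(\Pi H_0^2)-\|F-\Pi H_0\|_F^2$. Put $\pi_k=|\Pi o_k|^2\in[0,1]$. Since $\sum_k\pi_k=m$, we obtain

$$\|F-\Pi H_0\|_F^2+\sum_k|\lambda_k^2-\lambda_m^2|\,|\pi_k-1_{k\le m}|=o(D).\tag{8}$$

Now $\lambda\eta=\lambda\sqrt{\lambda^2-4}$ is a continuous function of $\lambda^2$. The numbers $\pi_k-1_{k\le m}$ sum to zero and have absolute sum at most $2m$. So (8) gives $\sum_k\lambda_k\eta_k\pi_k=Dc(t)+o(D)$, which is the claim about $F_*$.

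Let $s$ be separating. If $s'<s<t$, then $\lambda(s')-\lambda_m$ is bounded away from zero, so $\sum_{k\le s'D}(1-\pi_k)=o(D)$. Letting $s'\uparrow s$ gives $\Pi\Pi_s\approx\Pi_s$. The case $s>t$ is symmetric, and $s=t=0$ is trivial.

If $s=t>0$, take $s'<t<s''$. The larger of $\lambda(s')-\lambda_m$ and $\lambda_m-\lambda(s'')$ is bounded away from zero. By (8), the equal sums $\sum_{k\le m}(1-\pi_k)$ and $\sum_{k>m}\pi_k$ are at most $(s''-s')D+o(D)$. Let $s',s''\to t$. ∎

By (6), the spectral truncations $[H]_m$ satisfy (7). If $w_m^\circ>0$ along a sequence with $m/D\to t$, then $t$ is separating. Hence any family $F^{(m)}$ that satisfies the hypotheses of Lemma 5 along all such sequences obeys

$$\sum_mw_m^\circ F^{(m)}\approx\sum_mw_m^\circ F_m\approx F_*.\tag{9}$$

### S.2 Proof of Theorem 1(a) and (b)

Write $v=v(t)$, $\Delta_{ij}=a_i+a_j+u_i^\top u_j$ and $F=\sqrt D\,UU^\top/N$. By regularity of the degrees, the log-likelihood gain over the constant fit, divided by $ND$, is

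$$\mathcal G=1+\frac2N\sum_ia_i+\frac{\langle F,H\rangle}D-\mathcal N+o(1),\qquad \mathcal N=\frac1{ND}\sum_{i\ne j}\log\Big(1+\frac DNe^{\Delta_{ij}}\Big),$$

uniformly over (1).

*Lower bound.* Take $a_i=-v/4$ and $u_i=D^{-1/4}(\sqrt{\lambda_k}V_{ik})_{k\le m}$. By (4), centering moves each $u_i$ by at most $N^{-1/2+o(1)}$, which is negligible. The centered point is feasible by Assumption 3.

Lemma 3(a) bounds the mean of $e^{2\Delta_{12}}$ on the event $|u_1^\top u_2|\le(\log N)^{3/4}$. With Lemma 3(b), this gives $N^{-2}\sum_{i\ne j}e^{2\Delta_{ij}}=O_p(1)$. Lemma 4 then yields $\mathcal N\le N^{-2}\sum_{i\ne j}e^{\Delta_{ij}}\to1$. By (6),

$$\max\mathcal G\ge v/2-o(1).\tag{10}$$

The models are nested and $v(\cdot)$ is continuous, so finite grids of $t$ make (10) uniform in $m$.

*Upper bound.* Take any feasible point. Rotate $U$ so that $\sqrt D\,U^\top U/N=\operatorname{diag}(f_1\ge\dots\ge f_m)$. Let $\Sigma=D^{-1/2}\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, let $\zeta,\zeta'$ be independent $N(0,\Sigma)$ vectors, and put

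$$T_r=\frac1N\sum_ie^{a_i}u_i^{\otimes r},\qquad T_r^0=e^{-v/4}E\zeta^{\otimes r},\qquad s_i=a_i+\tfrac12u_i^\top\Sigma u_i-\tfrac v4 .$$

Fix an odd $n\ge3$, so that $e^x\ge\sum_{r\le n}x^r/r!$ for all real $x$. At $x=u_i^\top u_j$, including $i=j$, this polynomial is at most $N^{o(1)}$ in absolute value. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and adding the diagonal terms at cost $o(1)$, we get

$$\mathcal N\ge\frac1{N^2}\sum_{i,j}e^{a_i+a_j}\sum_{r\le n}\frac{(u_i^\top u_j)^r}{r!}-o(1)=\sum_{r\le n}\frac{|T_r|^2}{r!}-o(1).$$

We expand each square around $T_r^0$. The numbers $u_i^\top\Sigma u_i$ lie in $[0,\tau\lambda(0)]$, so for constants $\epsilon_n\to0$,

$$\sum_{r\le n}\frac{\langle T_r,T_r^0\rangle}{r!}=\frac1N\sum_ie^{a_i-v/4}\sum_{2l\le n}\frac{(u_i^\top\Sigma u_i/2)^l}{l!}\ge\frac1N\sum_ie^{s_i}-\epsilon_n .$$

Moreover,

$$\sum_{r\le n}\frac{|T_r^0|^2}{r!}\le e^{-v/2}Ee^{\zeta^\top\zeta'}=e^{-v/2}\det(I-\Sigma^2)^{-1/2}\to1 .$$

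Since $N^{-1}\sum_iu_i^\top\Sigma u_i=D^{-1}\sum_k\lambda_kf_k$, substitution gives the key inequality

$$\mathcal G\le\frac v2-\frac2N\sum_i(e^{s_i}-1-s_i)-\sum_{r\le n}\frac{|T_r-T_r^0|^2}{r!}-\frac{\sum_k\lambda_kf_k-\langle F,H\rangle}D+2\epsilon_n+o(1).\tag{11}$$

Von Neumann's trace inequality gives $\langle F,H_0\rangle\le\sum_k\lambda_kf_k$, and $\|F\|_F/\sqrt D\le e^\tau|T_2|$. By (6), the last fraction in (11) is therefore at least $-o(1)(1+|T_2-T_2^0|)$.

At a maximizer, (10) and (11) first show that $|T_2-T_2^0|$ is bounded. Letting $n\to\infty$ after $N\to\infty$ then proves (a). It also shows that

$$\frac1N\sum_is_i^2\to0,\qquad |T_r-T_r^0|\to0\ \text{ for each }r,\qquad \langle F,H\rangle=\sum_k\lambda_kf_k+o(D).\tag{12}$$

*Structure of the maximizer.* The cases $r=0,2,4$ of (12) give

$$\frac1N\sum_ie^{a_i}(u_i^\top\Sigma u_i-v)^2=2e^{-v/4}\operatorname{tr}\Sigma^4+o(1)\to0 .$$

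Hence $a_i+v/4\to0$ in mean square. Put $\epsilon_i=e^{a_i}-e^{-v/4}$. By the Cauchy–Schwarz inequality,

$$\Big|\frac1N\sum_i\epsilon_iu_i^{\otimes r}\Big|^2=\frac1{N^2}\sum_{i,j}\epsilon_i\epsilon_j(u_i^\top u_j)^r\le\Big(\frac1N\sum_i\epsilon_i^2\Big)e^\tau|T_{2r}|\to0 .$$

So $\widehat V=U\Sigma^{-1/2}$ satisfies the hypothesis of Lemma 4 with a standard Gaussian vector. The case $r=2$ gives $\sum_k(f_k-\lambda_k)^2=o(D)$.

Write $\widehat F_m$ for $F$ at the maximizer. Then $\|\widehat F_m\|_F^2/D\to v$, and (12) gives (7). Lemmas 4 and 5 now prove (b), because $\widehat F_m\approx F_m\approx[H]_m$ at separating $t$. ∎

### S.3 Proof of Theorem 1(c)

Put $(Q,Q')=(N\rho)^{-2}\sum_{i\ne j}Q_{ij}Q'_{ij}$, with norm $\|\cdot\|_N$. Let $(Q,Q')_{\rm mis}$ be the same sum over $\Psi_2$ divided by $1-p$. Define, entrywise,

$$P^*=\rho\min\{\exp(\bar F_*-\gamma^2/2),L\}.$$

Call a matrix *inner* if it is $\approx\Pi_{t_+}Q\Pi_{t_+}$ with $\|Q\|=O(1)$. The matrix $F_*$ is inner, and by Lemma 5 so is $\widehat F_m$ when $t\le t_+$. We claim that Lemma 4 applies jointly to any $\widehat F_m$ and any inner matrix. For $t\le t_+$, take $\mathsf X=V$.

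For $t>t_+$, take $\mathsf X=\widehat V$. Write $\widehat V/\sqrt N=O\mathsf E$, where $O$ has orthonormal columns and $\mathsf E=\operatorname{diag}(\sqrt{f_k/\lambda_k})$. By Lemma 5 with $\Pi=OO^\top$, an inner matrix is $\approx OQ'O^\top$ with $\|Q'\|=O(1)$. This is $\approx\widehat VQ'\widehat V^\top/N$, since $\|\mathsf EQ'\mathsf E-Q'\|_F\le3\|Q'\|\,\|\mathsf E^2-I\|_F$. The claim follows.

Now let $m'/D\to t'\le\min(t,t_+)$. Von Neumann's inequality gives $\langle\widehat F_m,\widehat F_{m'}\rangle\le Dv(t')+o(D)$, and Lemma 5 gives equality if $t'$ is separating. Taking lognormal moments,

$$\|P^*\|_N^2\to e^{\gamma^2},\qquad \|\widehat P_m\|_N^2\to e^{v(t)},\qquad (P^*,\widehat P_m)\to e^{c(t)},\tag{13}$$

$$(\widehat P_m,\widehat P_{m'})\le e^{v(t')}+o(1),\quad\text{with equality if }t'\text{ is separating}.\tag{14}$$

For fixed $L$ these are averages of bounded Lipschitz functions. So, for $L\to\infty$ sufficiently slowly, the largest error over $m$ and $m'$ tends to zero in $L^1$. We also take $L\le\log N$.

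**Lemma 6.** *Consider $\exp(N^{o(1)})$ symmetric matrices that are functions of $(Z,Y)$, with entries bounded by $N^{o(1)}\rho$. With probability $1-O(N^{-2})$, all of them satisfy $(Q,Q')_{\rm mis}=(Q,Q')+O(N^{-1/4})$. The same holds for functions of $(Z,Y^{[k]})$, and for these also*

$$\frac K{pN^2\rho^2}\sum_{(i,j)\in G_k}(Q_{ij}^2-2A_{ij}Q_{ij})=\|Q-P\|_N^2-\|P\|_N^2+O(N^{-1/4}).$$

*Proof.* Given $(Z,Y^{[k]})$, the pairs with $Y^{[k]}_{ij}=0$ are independent. Such a pair lies in $\Psi_2$ with probability $(1-p)/(1-\kappa pP_{ij})$. It lies in $G_k$ with probability $(p/K)/(1-\kappa pP_{ij})$, and then $A_{ij}$ is Bernoulli$(P_{ij})$.

By regularity and (3), the other pairs and these denominators affect the conditional means by at most $N^{-1+o(1)}$. The normalized summands and their total variance are also at most $N^{-1+o(1)}$. Bernstein's inequality and a union bound finish the proof. For $Y$, put $\kappa=1$. ∎

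Using a $1/N$-net in $(w,b)$, Lemma 6 covers all the averages of Section 2.2 simultaneously. We next identify the posterior mean, allowing a little side information.

**Lemma 7.** *Let $\omega$ be a function of $(Z,Y)$ with at most $2M$ values, and let $P^\omega=E(P\mid\Psi_1,Y,\omega)$. Then $E\|P^\omega-P^*\|_{\rm mis}^2\to0$.*

*Proof.* Attach to each observed pair a Poisson process of rate $\nu_{ij}=-\log(1-P_{ij})$. Let $Y(s)$ indicate the pairs with a point in $[0,s]$, and identify $Y(1)$ with $Y$. The graph $Y(s)$ satisfies (2) with $sD$ in place of $D$. Let $\mathcal F_s$ be generated by $\Psi_1$ and the processes up to time $s$. Put $\phi(x,x')=x\log(x/x')-x+x'$ and

$$e_N(s)=\frac1{ND}E\sum_{(i,j)\in\Psi_1}\phi\{\nu_{ij},E(\nu_{ij}\mid\mathcal F_s)\}.$$

Conditional means minimize the expected loss $\phi$, so $e_N$ is nonincreasing and uniformly bounded. The mutual information of a Poisson channel is the time integral of this filtering loss (Kabanov, 1978; Atar and Weissman, 2012):

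$$I(Z;\mathcal F_T)=\frac{ND}2\int_0^Te_N(s)\,ds.\tag{15}$$

*Upper bound on $e_N$.* Lemma 3(a) gives $\langle S,F_*\rangle=\sum_k\theta_kq_k\eta_k+o_p(D)=D\gamma^2+o_p(D)$. Apply this, (9) and Lemma 4 to the spectral truncations for $Y(s)$. We obtain a function $\widehat X$ of $Y(s)$ such that $(X_{ij},\widehat X_{ij})$ is empirically Gaussian in the limit, with variances $\beta^2,\gamma_s^2$ and covariance $\gamma_s^2$.

Predict $\nu_{ij}$ by $\widetilde\nu_{ij}=\rho\exp(\widehat X_{ij}-\gamma_s^2/2)$, clipped to $[\rho/n,n\rho]$. The losses divided by $\rho$ are uniformly integrable, since $X_{12}$ has bounded exponential moments. As in Lemma 6, their expected averages over $\Psi_1$, over $\Psi_2$ and over all pairs agree asymptotically. As $N\to\infty$ and then $n\to\infty$, they tend to

$$e(s)=(\beta^2-\gamma_s^2)/2=\frac12\int_0^\delta\theta^2\Big\{1-\Big(1-\frac1{s\theta^2}\Big)_+^2\Big\}.$$

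Thus $\limsup e_N(s)\le e(s)$.

*Lower bound on the information.* Let $T\theta(\delta)^2>1$, and let $\Pi$ project on the top $d$ eigenvectors of $JY(T)J$. For this graph $1-q_k=1/(T\theta_k^2)$. Lemmas 3(a) and 5 give

$$\sum_kT\theta_k^2|(I-\Pi)Z_{\cdot k}|^2=Nd+o_p(ND).$$

This also holds in mean, as the left side is at most $C\|Z\|_F^2$. Let $g$ be the $\mathcal F_T$-measurable density under which the columns of $Z$ are independent $N\{0,N\Pi+(I-\Pi)/(T\theta_k^2)\}$. Then

$$I(Z;\mathcal F_T)\ge E\log\frac{g(Z)}{\varphi(Z)}=\frac N2\sum_k\log(T\theta_k^2)-o(ND).$$

Direct integration gives $\int_0^Te=\int_0^\delta\{\log(T\theta^2)+1/(2T\theta^2)\}$. By (15), every pointwise subsequential limit $e_\infty\le e$ of the monotone functions $e_N$ satisfies $\int_0^T(e-e_\infty)\le C/T$ for all large $T$. So $e_\infty=e$ almost everywhere. By monotonicity and continuity of $e$, we get $e_N(s)\to e(s)$ for all $s>0$.

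*Side information.* For $s\ge1$, define $e_N^\omega\le e_N$ by adjoining $\omega$ to $\mathcal F_s$. Conditioning on $\omega$ lowers $I(Z;\mathcal F_2\mid\mathcal F_1)$ by at most $\log(2M)$. The conditional form of (15) gives $\int_1^2(e_N-e_N^\omega)\to0$. Since $e_N^\omega$ is nonincreasing, $e_N^\omega(1)\to e(1)$.

*Missing pairs.* A rule for a missing pair can be used on an observed pair: apply it when $A_{ij}=0$, and predict $\rho$ otherwise. This raises its expected loss by at most $E\{P_{ij}\phi(\nu_{ij},\rho)\}=O(\rho^2)$. So $\nu^\omega=E(\nu\mid\Psi_1,Y,\omega)$ has average loss at least $\rho\{e(1)-o(1)\}$ on missing pairs.

The clipped predictor at $s=1$ nearly attains this value. Its excess loss is

$$E\phi(\nu^\omega,\widetilde\nu)\ge E\big(\sqrt{\nu^\omega}-\sqrt{\widetilde\nu}\big)^2.$$

Also $E|\nu_{ij}-P_{ij}|=O(\rho^2)$. Hence $(P^\omega-P^*)/\rho\to0$ in probability at a random missing pair. The squares of $P^\omega/\rho$ are uniformly integrable by Jensen's inequality. Those of $P^*/\rho$ are so by (13) and convergence in law. The lemma follows. ∎

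Let $\omega$ record the index $m$ and the sign that maximize $\pm(P-P^*,\widehat P_m)$. The corresponding $Q=\pm\widehat P_m$ is a function of $(Y,\omega)$, so $E(P-P^\omega,Q)_{\rm mis}=0$. Lemmas 6 and 7 and (13) then give

$$E\max_m\big|(P,\widehat P_m)-e^{c(m/D)}\big|\to0.\tag{16}$$

Since $E\|P\|_{\rm mis}^2\to e^{\beta^2}$, Theorem 1(c) follows from (13), (16) and Lemma 6. ∎

### S.4 Proof of Theorem 2

(a) We have $h_1=(\eta/\lambda)e^{c-v}$, so $h_1\,de^v=de^c$. The weights $w^*$ are supported on $m\le\max(1,t_+D)$. Summation by parts in (14) and (16) gives, with errors vanishing in $L^1$,

$$(P,\widehat P(w^*))\to1+\int h_1\,de^c,\qquad \|\widehat P(w^*)\|_N^2\le1+\int h_1^2\,de^v+o(1).$$

Both integrals equal $\int\eta^2e^{2c-v}$, which proves the risk bound.

Suppose $t_+>0$. Expanding the square shows that $R(t)-R_{\rm MA}=\int(1_{[0,t]}-h_1)^2\,de^v$. This is continuous in $t$, and positive because $0<h_1<1$ on $(0,t_+)$. Finally, put $g(t)=\int_0^t\eta^2$. Then $R_{\rm B}=e^{\beta^2}-1-\int\eta^2e^g$, and $g-(2c-v)=\int_0^t(\lambda-\eta)^2>0$ for $t>0$. Hence $R_{\rm B}<R_{\rm MA}$.

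(b) Now every $t'\le t_+$ is separating, so (14) is an equality and $\mathcal R(\widehat P(w^*))\to R_{\rm MA}$. Moreover,

$$(\widehat P(w^*),\widehat P_m)\to1+\int_0^th_1\,de^v=e^{c(t)}.$$

By (16), the residual $P-\widehat P(w^*)$ is asymptotically orthogonal to every candidate. Uniformly in $w$, with error vanishing in $L^1$,

$$\|P-\widehat P(w)\|_N^2=\|P-\widehat P(w^*)\|_N^2+\|\widehat P(w)-\widehat P(w^*)\|_N^2+o(1).\tag{17}$$

With Lemma 6, this proves (b).

(c) Keep the scale $t=m/D$. For a training graph, the roles of $h_1$, $v$ and $t_+$ are played by $h_\kappa$, $v_\kappa(t)=\kappa^{-1}\int_0^t\lambda_\kappa^2$ and the point $t_\kappa\in(0,t_+)$ at which $\sqrt\kappa\,\theta=1$. Let $w^\kappa$ have tail $h_\kappa$. Lemma 6, the definition of $\widehat w$ and (17) for each fold imply that $\|\widetilde P_k(\widehat w)-\widetilde P_k(w^\kappa)\|_N\to0$ in probability.

Put $\widehat h(t)=\sum_{m>tD}\widehat w_m$. Taking inner products with the candidates of a fold and using (14), we get

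$$\int_0^t(\widehat h-h_\kappa)\,de^{v_\kappa}\to0\qquad(t\le t_\kappa).$$

Both functions are monotone and $h_\kappa$ is continuous, so $\widehat h(t)\to h_\kappa(t)$ in probability on $(0,t_\kappa)$. Since $h_\kappa(t_\kappa)=0$, this extends to all $t>0$. The weight beyond $t_+D$ therefore vanishes, and (13) and (14) yield

$$\|\widehat P(\widehat w)-\widehat P(w^*)\|_N^2\to\int(h_\kappa-h_1)^2\,de^v$$

in $L^1$. Now apply (17) and Lemma 6. ∎

### S.5 Proof of Theorem 3

Take $\omega$ constant in Lemma 7. The posterior mean minimizes the risk, and by (13) its risk is

$$E\|P\|_{\rm mis}^2-E\|P^\omega\|_{\rm mis}^2\to e^{\beta^2}-e^{\gamma^2}.$$

This proves the lower bound, and shows that $E\|P^*-P\|_{\rm mis}^2\to R_{\rm B}$.

By (9), $\sum_mw_m^\circ\widehat F_m\approx F_*$. By Theorem 1(b), the averaged terms $\widehat a_i+\widehat a_j$ converge in mean square to $-\frac12\int(\eta/\lambda)\,dv=-c(\delta)/2$. Hence

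$$b^\circ+\sum_mw_m^\circ\widehat\Theta_m=\log(D/N)+\bar F_*-\gamma^2/2,$$

up to an error whose mean square over pairs is $o_p(1)$. For slowly growing $L$ this gives $E\|\widehat P^{\rm lo}(w^\circ,b^\circ)-P^*\|_{\rm mis}^2\to0$, so the risk tends to $R_{\rm B}$.

Applied to the training graphs, this result provides a deterministic feasible pair $(w',b')$ for which each $\widetilde P_k^{\rm lo}(w',b')$ has limiting risk $e^{\beta^2}-e^{\gamma_\kappa^2}$. By convexity, Lemma 6 and the definition of $(\check w,\check b)$,

$$\mathcal R(\check P)\le\frac1K\sum_kE\|\widetilde P_k^{\rm lo}(\check w,\check b)-P\|_{\rm mis}^2\le\frac1K\sum_kE\|\widetilde P_k^{\rm lo}(w',b')-P\|_{\rm mis}^2+o(1).$$

Finally, $\gamma_\kappa^2\to\gamma^2$ as $K\to\infty$ by dominated convergence. ∎
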